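# Near-Optimal Distributed Model Predictive Control for Piecewise Affine Systems Based on Trajectory Gluing

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper shows that centralized exponential stabilizability of a network of piecewise affine (PWA) systems, on a product of local sets or near the origin, is enough for stabilization by distributed model predictive control (MPC). The existing guarantee for switching ADMM needs infinitely many iterations per time step, a restriction on the coupling, and decentralized terminal controllers, and it gives no performance bound. We remove all three requirements. The proposed controller satisfies the constraints exactly, and its infinite-horizon cost is within a factor $1+\varepsilon$ of the centralized optimum. On graphs of bounded doubling constant it uses $\gamma^{O(\log\gamma)}/\varepsilon$ communication rounds per time step, independently of the network size, where $\gamma\|x\|^2$ bounds the centralized cost. We prove that $\gamma^{\Omega(\log\gamma)}/\varepsilon$ rounds are necessary. A finite convex initialization recovers the full region of attraction of the switching ADMM scheme.

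**Index Terms**—Distributed model predictive control, piecewise affine systems, suboptimality, communication complexity.

## I. Introduction

Networks of hybrid systems arise when many units with switching behavior interact, as in vehicle platoons, power grids, and buildings. They are commonly described by piecewise affine (PWA) models, for which model predictive control (MPC) leads to mixed-integer programs [2]. Distributed MPC replaces one large program by local programs and messages between neighbors. Non-convexity makes two questions difficult: which networks can be stabilized in this way, and how much communication is needed to approach centralized performance?

One approach treats the coupling as a disturbance [3], which requires it to be weak. The work closest to ours is that of Mallick, Dabiri, and De Schutter [1], who run the alternating direction method of multipliers (ADMM) while switching between convex pieces of the MPC problem. Their main theorem gives exponential stability on the feasible set. It assumes infinitely many iterations, that locally feasible switching sequences are jointly feasible, and that decentralized terminal controllers admit a separable Lyapunov function. They leave open the removal of the second assumption and a bound on closed-loop suboptimality.

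Related methods guarantee local optimality [4], [5], local stability for smooth dynamics [6], or practical stability under Lipschitz and small-gain conditions [7]. For linear dynamics and convex costs, a communication range of order $\log(1/\varepsilon)$ gives $\varepsilon$-optimality [8]–[10]. Those results rest on exponential decay of sensitivities. A nonlinear decay result is proved in [11] for decoupled dynamics, and the coupled case is left open there. To our knowledge, no near-optimality guarantee with size-independent communication is available for dynamically coupled PWA networks.

This paper provides such a guarantee, for a new controller.

- If some centralized controller exponentially stabilizes the network on an invariant product set, then so does a $(1+\varepsilon)$-optimal distributed MPC controller, with no initial guess and no network-wide test (Theorem 1). Near the origin, no invariant set is needed (Theorem 2).
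- The stability conclusion of [1] holds with finitely many rounds, without the joint feasibility assumption, and with the terminal assumptions replaced by centralized stabilizability (Theorem 3).
- The number of rounds in Theorem 1 is optimal in $\varepsilon$, and optimal in $\gamma$ up to the constant in the exponent (Theorem 4).

The main tool is a lemma that glues two trajectories of a possibly discontinuous network across a strip of subsystems, at no more than twice their cost. It is combined with known techniques: selection of a cheapest layer, as in De Giorgi's slicing argument and in [11], relaxed dynamic programming [12], random ball partitions [13], and local derandomization [14], [15].

Section II states the setting, Section III constructs the controller, and Section IV proves its properties. Section V gives examples, including the lower bound, and Section VI concludes.

## II. Preliminaries

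### A. Notation

The subsystems $\mathcal M=\{1,\dots,M\}$ are the nodes of a connected undirected graph with neighborhoods $\mathcal N_i$, distance $d$, and closed balls $\mathcal B(i,r)$. The *doubling constant* $\Delta$ is the least integer such that every ball of radius $2r$, $r>0$, is covered by $\Delta$ balls of radius $r$. Thus
$$|\mathcal B(i,r)|\le \Delta^2r^{\log_2\Delta},\qquad r\ge1. \tag{1}$$
Our results hold on every graph. They are uniform in $M$ when $\Delta$ is bounded, as it is for chains and for grids of fixed dimension.

The Euclidean norm of a local vector is $|\cdot|$. For stacked vectors, $\|x\|^2=\sum_i|x_i|^2$ and $\|x\|_\infty=\max_i|x_i|$. The *truncation* $x|_S$ agrees with $x$ on $S\subseteq\mathcal M$ and is zero elsewhere.

### B. Networks of Piecewise Affine Systems

We use the model of [1]:
$$x_i^+=f_i(x,u_i)=A_i^{(l)}x_i+B_i^{(l)}u_i+c_i^{(l)}+\sum_{j\in\mathcal N_i}A_{ij}^{(l)}x_j,\qquad x_i\in P_i^{(l)}. \tag{2}$$
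The finitely many polyhedra $P_i^{(l)}$ partition $\mathcal X_i$. They may be defined with strict inequalities, and $f_i$ may be discontinuous.

A trajectory is *admissible* if it satisfies the convex constraints $x_i\in\mathcal X_i$, $u_i\in\mathcal U_i$ and the affine coupled constraints $h_i(x_i,\{x_j\}_{j\in\mathcal N_i})\le0$ at all times. Its cost is $J=\sum_{t\ge0}\ell(x(t),u(t))$, where
$$\ell=\sum_i\ell_i,\qquad \ell_i(x_i,u_i)=x_i^\top Q_ix_i+u_i^\top R_iu_i,\qquad Q_i,R_i\succeq I.$$
The costs in the stability theorem of [1] take this form after scaling and after assigning each term $x_j^\top Q_{ij}x_j$ to subsystem $j$.

### C. Centralized Control

Let $V_\infty(x)$ be the infimum of $J$ over admissible trajectories from $x$. We need only one of the following two assumptions. In both, $\gamma\ge2$ is an integer.

**Assumption 1.** There is a set $\mathcal D=\prod_i\mathcal D_i$, with $0\in\mathcal D_i\subseteq\mathcal X_i$, such that from every $x\in\mathcal D$ some admissible trajectory stays in $\mathcal D$ and costs at most $\gamma\|x\|^2$.

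Under Assumption 1 the coupled constraints hold on $\mathcal D$, and the zero trajectory is admissible. Let $V(x)$ be the optimal cost among admissible trajectories that stay in $\mathcal D$. Then
$$\|x\|^2\le V(x)\le\gamma\|x\|^2,\qquad x\in\mathcal D.$$
If $\mathcal D$ is the whole state constraint set, then $V=V_\infty$.

**Assumption 2.** There is $b_0>0$ such that, whenever $\|x\|_\infty,\|u\|_\infty\le b_0$, all constraints hold and $f(\lambda x,\lambda u)=\lambda f(x,u)$ for $\lambda\in[0,1]$. From every $x$ in some neighborhood of the origin, some admissible trajectory costs at most $\gamma\|x\|^2$.

The first sentence holds if the origin is interior to the constraints and $c_i^{(l)}=0$ in the regions touching the origin. The cost bound in either assumption is necessary: it holds whenever any controller makes states and inputs decay exponentially on the set in question.

### D. Distributed Control

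A *$\kappa$-round controller* is designed offline from the model. At each time step, every subsystem measures its own state, takes part in $\kappa$ synchronous rounds of messages with its neighbors, and selects its input deterministically. Memory and message size are unrestricted. By induction on $t$,
$$(x_i(t),u_i(t))\ \text{depends only on } x(0)|_{\mathcal B(i,(\kappa+1)(t+1))}. \tag{3}$$

We recall the result to be improved. Let $\mathcal P(x)$ be the MPC problem with horizon $N$ and convex terminal set $\mathcal X_{\rm T}=\prod_i\mathcal X_{{\rm T},i}$, and let $\mathcal X_0$ be the set of states for which it is feasible. A *switching sequence* $s$ prescribes a region for each subsystem and prediction step. Fixing $s$ gives a convex problem $\mathcal P_s(x)$.

Theorem 2 of [1] gives exponential stability with region of attraction $\mathcal X_0$, in the sense that the state reaches in finite time a set on which the closed loop is exponentially stable. Its assumptions are:

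- **(S1)** For $x\in\mathcal X_0$, every $s$ that is feasible for each subsystem separately is feasible for $\mathcal P_s(x)$.
- **(S2)** The number of ADMM iterations per time step tends to infinity.
- **(S3)** The pairs $(A_i^{(l)},B_i^{(l)})$ are controllable, and $c_i^{(l)}=0$ in the regions touching the origin.
- **(S4)** The set $\mathcal X_{\rm T}$ contains the origin and is invariant under admissible laws $u_i=K_i^{(l)}x_i$.
- **(S5)** Under these laws, a positive definite function $\sum_ix_i^\top\Phi_ix_i$ decreases by at least $\ell$ on $\mathcal X_{\rm T}$.
- **(S6)** At $t=0$ a *weakly feasible guess* is known, which provides an $s$ with $\mathcal P_s(x(0))$ feasible.

As in the feasibility proof of [1], the coupled constraints are understood to hold on $\mathcal X_{\rm T}$. Summing the decrease in (S5) shows that (S4) and (S5) imply Assumption 1, with $\mathcal D=\mathcal X_{\rm T}$ and any $\gamma\ge\max_i\lambda_{\max}(\Phi_i)$.

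## III. Gluing-Based Distributed MPC

Assumption 1 holds throughout this section. We first bound the cost of repairing predictions that disagree across a cut. That bound then defines the local MPC objectives.

### A. Structure of the Trajectories

Let $\mu=1-1/(2\gamma)$. The first lemma is a standard dynamic programming estimate; cf. [12].

**Lemma 1.** For $x\in\mathcal D$ and $\theta\in(0,1/2]$, there is an admissible trajectory in $\mathcal D$ from $x$ whose stage costs $\ell(k)$ and tails $J_k=\sum_{t\ge k}\ell(t)$ satisfy
$$J_0\le\frac{V(x)}{1-\theta},\qquad J_k\le\mu^kJ_0,\qquad \sum_k k\,\ell(k)\le2\gamma J_0 .$$

*Proof.* At each nonzero state, Bellman's equation provides an input with $\ell(x,u)+V(x^+)\le V(x)+\theta\|x\|^2$. At the origin take $u=0$. Summation gives $(1-\theta)J_k\le V(x(k))\le\gamma\ell(k)$. Hence $J_{k+1}=J_k-\ell(k)\le\mu J_k$, and $\sum_kk\ell(k)=\sum_{k\ge1}J_k\le2\gamma J_0$. ∎

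**Definition 1.** A *plan* $y=(y_i)_{i\in\mathcal M}$ of length $L$ consists of states $x_i(0),\dots,x_i(L)\in\mathcal D_i$ and inputs $u_i(0),\dots,u_i(L-1)\in\mathcal U_i$. It is *consistent at $i$* if $x_i(k+1)=f_i(x(k),u_i(k))$ for all $k<L$.

Write $\ell_{ik}(y)=\ell_i(x_i(k),u_i(k))$ for $k<L$, write $\ell_{iL}(y)=|x_i(L)|^2$, and set
$$F(y,S)=\sum_{i\in S}\sum_{k=0}^L\ell_{ik}(y).$$
Passing to a time segment of a plan does not increase $F$. Consistency at $i$ involves only the components $y_j$ with $j\in\mathcal B(i,1)$.

**Lemma 2 (Gluing).** For $m\ge0$ let $w_m=2(24\gamma)^m$. Let $p:\mathcal M\to\mathbb Z$ satisfy $|p(i)-p(j)|\le d(i,j)$, and let $S=\{1\le p\le w_m\}$. Suppose that two plans $y,y'$ of length $2^m$ are consistent on $S$ and have the same initial state on $S$. Then there is a plan $z$ such that:

a) $z_i=y_i$ if $p(i)\le1$, and $z_i=y_i'$ if $p(i)\ge w_m$;

b) $z$ is consistent on $S$ and has the common initial state there;

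c) $F(z,S)\le2F(y,S)+2F(y',S)$.

By a), the plan $z$ also inherits any consistency of $y$ on $\{p\le0\}$ and of $y'$ on $\{p>w_m\}$. By shifting $p$, the lemma applies to any strip of $w_m$ consecutive levels.

*Proof.* For $m=0$, property a) defines $z$. Consistency of a plan of length one involves only the initial states of the neighbors, so b) and c) hold.

Assume the lemma for $m$, put $w=w_m$, and consider plans of length $2^{m+1}$. Divide $S$ into $8\gamma$ blocks of $3w$ consecutive levels. Some block $E$ satisfies
$$b:=F(y,E)+F(y',E)\le\frac{F(y,S)+F(y',S)}{8\gamma}. \tag{4}$$
Let $E_1,E_2,E_3$ be its three strips of $w$ levels, in increasing order.

Glue the first halves of $y$ and $y'$ across $E_2$. The resulting plan $z^-$ is consistent on $E$, and $F(z^-,E)\le2b$. Let $\xi$ be its final state truncated to $E$. Then $\xi\in\mathcal D$ and $\|\xi\|^2\le2b$. Assumption 1 gives an everywhere consistent plan $v$ of length $2^m$ that starts at $\xi$ and satisfies $F(v,\mathcal M)\le2\gamma b$.

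On $E_1$, the state $\xi$ is the initial state of the second half of $y$. On $E_3$, it is the initial state of the second half of $y'$. Glue the second half of $y$ to $v$ across $E_1$. Then glue the result to the second half of $y'$ across $E_3$. This gives a plan $z^+$ that is consistent on $E$, starts at the final state of $z^-$, and satisfies
$$F(z^+,E)\le2b+2F(v,E)\le2b+4\gamma b.$$

Let $z$ be $z^-$ followed by $z^+$. It equals $y$ on and below the lowest level of $E$, and it equals $y'$ on and above the highest level. This proves a) and b). Finally, $F(z,E)\le(4+4\gamma)b\le8\gamma b$. Adding the cost on $S\setminus E$ and using (4) proves c). ∎

From now on fix
$$m=\lceil\log_2(2\gamma\ln(8\gamma))\rceil,\qquad T=2^m,\qquad W=16\gamma w_m=\gamma^{O(\log\gamma)}.$$
With this choice, $2\gamma\mu^T\le1/4$.

**Lemma 3 (Repair).** Let $y$ be a plan of length $qT$, $q\ge1$, that is consistent outside $Z\subseteq\mathcal M$. Then
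$$V(x(0))\le F(y,\mathcal M)+\gamma\|x(qT)\|^2+26\gamma\sum_{k=0}^{qT}\ \sum_{i:\,d(i,Z)\le W(k+1)}\ell_{ik}(y). \tag{5}$$

*Proof.* The case $Z=\emptyset$ is immediate. Otherwise let $p(i)=d(i,Z)$. Let $y^j$ be the segment of $y$ on $[jT,(j+1)T]$, and set
$$S_j=\{jW<p\le(j+1)W\},\qquad b_j=F(y^j,S_j).$$
We construct a trajectory in $\mathcal D$ from $x(0)$ whose state at time $jT$ agrees with $x(jT)$ on $\{p>jW\}$. Let $e_j$ be the squared norm of that state on $\{p\le jW\}$.

Suppose the trajectory has been constructed up to time $jT$. Let $\xi$ be its current state truncated to $\{p\le(j+1)W\}$, so that $\|\xi\|^2\le e_j+b_j$. Lemma 1 with $\theta=1/2$ gives an everywhere consistent plan $v$ of length $T$ from $\xi$. It satisfies $F(v,\mathcal M)\le2\gamma\|\xi\|^2$, and its final squared norm is at most $\|\xi\|^2/4$.

The set $S_j$ consists of $16\gamma$ strips of $w_m$ levels. One of them, say $S$, has $F(v,S)\le\|\xi\|^2/8$. Glue $v$ to $y^j$ across $S$. The result is consistent everywhere, starts at the current state, and equals $y^j$ on $\{p>(j+1)W\}$. Append it to the trajectory. Lemma 2c) gives
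$$e_{j+1}\le\tfrac14\|\xi\|^2+2\cdot\tfrac18\|\xi\|^2+2b_j\le\tfrac12e_j+\tfrac52b_j .$$
Therefore $\sum_{j=0}^qe_j\le2e_0+5\sum_jb_j$.

During period $j$, the cost on $\{p\le(j+1)W\}$ is at most $2F(v,\mathcal M)+2b_j\le4\gamma e_j+6\gamma b_j$. Elsewhere it equals the cost of $y$. After time $qT$, Assumption 1 gives a continuation of cost at most $\gamma(e_q+\|x(qT)\|^2)$. The total is at most
$$F(y,\mathcal M)+\gamma\|x(qT)\|^2+8\gamma e_0+26\gamma\sum_jb_j.$$
The sets $Z,S_0,S_1,\dots$ are disjoint, and $(j+1)W\le(k+1)W$ for $k\ge jT$. Hence $e_0+\sum_jb_j$ is at most the double sum in (5). ∎

### B. Local Problems

Let $H=qT+1$ with $q\ge1$, and let $r\ge WH$ be an integer. Choose a maximal set of *centers* with pairwise distances greater than $r$. Every node is within distance $r$ of a center. Every ball of radius $8r$ contains at most $\chi:=\Delta^4$ centers, because it is covered by $\chi$ balls of radius $r/2$. In particular, the centers can be colored greedily with $\chi$ colors so that centers of equal color are more than $6r$ apart.

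Write $\mathcal B_a=\mathcal B(a,2r)$. A *local plan* $y^a$ of center $a$ at state $x$ is a plan of length $H$ on $\mathcal B_a$ that starts at $x$ and is consistent on $\mathcal B(a,2r-1)$.

Give each center a radius $\rho_a\in\{r,\dots,2r-1\}$. The *owner* $o(i)$ of node $i$ is the center $a$ of least index with $d(i,a)\le\rho_a$. Let $Z(\rho)$ be the set of nodes that have a neighbor with a different owner. Define
$$\omega_{ik}(\rho)=1+\gamma\,\mathbf 1[k=H]+26\gamma\,\mathbf 1[k\ge1,\ d(i,Z(\rho))\le Wk],$$
$$\Psi_i(\rho)=\sum_{k=0}^H\omega_{ik}(\rho)\,\ell_{ik}(y^{o(i)}),\qquad \Psi=\sum_i\Psi_i .$$

**Proposition 1.** Take any $x\in\mathcal D$, any local plans, and any radii. The inputs $u_i=u_i^{o(i)}(0)$ give $x^+\in\mathcal D$ and
$$V(x)\le\ell(x,u)+V(x^+)\le\Psi(\rho).$$

*Proof.* Form the plan $y$ with $y_i=y_i^{o(i)}$. All local plans start at $x$, and $d(i,o(i))\le2r-1$. Hence the state of $y$ at time 1 is $x^+$, which therefore lies in $\mathcal D$. If $i\notin Z(\rho)$, all nodes of $\mathcal B(i,1)$ have the same owner, so $y$ is consistent at $i$. Lemma 3, applied to the segment $[1,H]$, gives the second inequality. The first follows from the definition of $V$. ∎

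Let $\mathbb E$ denote the average over independent, uniformly distributed radii.

**Lemma 4.** For fixed local plans, $\Psi_i$ depends only on the radii of the centers in $\mathcal B(i,3r)$. Moreover,
$$\mathbb E\,\omega_{ik}\le1+\gamma\,\mathbf 1[k=H]+104\gamma\chi Wk/r. \tag{6}$$

*Proof.* Since $WH\le r$, the term $\Psi_i$ depends only on the owners of the nodes in $\mathcal B(i,r+1)$. This gives the first claim.

Let $k\ge1$ and suppose $d(i,Z(\rho))\le Wk$. Then there are adjacent $j,j'\in\mathcal B(i,Wk+1)$ with $a:=o(j)<o(j')$. Consequently $d(j,a)\le\rho_a<d(j',a)$. It follows that $a\in\mathcal B(i,3r)$ and
$$d(i,a)-Wk-1\le\rho_a\le d(i,a)+Wk.$$
By a union bound, this event has probability at most $\chi(2Wk+2)/r\le4\chi Wk/r$. ∎

The weights $\bar\omega^a_{ik}=\mathbb E\big[\omega_{ik}\mathbf 1[o(i)=a]\big]$ do not depend on the state and are computed offline. The local problem of center $a$ is
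$$\mathcal Q_a(x):\qquad\text{minimize}\quad G_a(y^a)=\sum_{i\in\mathcal B_a}\sum_{k=0}^H\bar\omega_{ik}^a\,\ell_{ik}(y^a)\quad\text{over local plans at }x.$$
By construction,
$$\sum_aG_a(y^a)=\mathbb E\Psi,\qquad\sum_a\bar\omega_{ik}^a=\mathbb E\,\omega_{ik}. \tag{7}$$

### C. The Controller

Given $\varepsilon\in(0,1]$, let $\eta=\varepsilon/(6\gamma)$. Take the least $H=qT+1$, $q\ge1$, with $H\ge2\gamma\ln(\gamma/\eta)$, and set
$$r=\lceil208\gamma^2\chi W/\eta\rceil.$$
Then $\gamma\mu^H\le\eta$. Also $r\ge WH$, since $H\le2\gamma\ln(\gamma/\eta)+T+1\le35\gamma^2/\eta$.

**Algorithm 1** (executed at each time step).

1. Each center $a$ collects the states in $\mathcal B_a$.
2. By a fixed rule, it computes a local plan whose value is within $(\eta/\chi)\|x|_{\mathcal B_a}\|^2$ of the infimum of $\mathcal Q_a(x)$. If $x|_{\mathcal B_a}=0$, it takes the zero plan. It sends $y_i^a$ to each $i\in\mathcal B_a$.
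3. The colors are processed in turn. Each center $a$ of the current color chooses $\rho_a$ to minimize the expectation of $\sum_{i\in\mathcal B(a,3r)}\Psi_i$, conditioned on $\rho_a$ and on the radii of earlier colors. It announces its choice within distance $3r$.
4. Each subsystem applies $u_i=u_i^{o(i)}(0)$.

Steps 1 and 2 take $4r$ rounds. Each color takes $3r$ rounds to collect the conditional expectations and $3r$ rounds to announce the choices. Thus Algorithm 1 is a $\kappa$-round controller with
$$\kappa\le10\chi r\le\Delta^8\,\gamma^{O(\log\gamma)}/\varepsilon. \tag{8}$$

*Remark 1.* The repair in Lemma 3 is never computed. It only certifies the cost-to-go. For polyhedral data, $\mathcal Q_a$ is a mixed-integer quadratic program whose size does not depend on $M$. Appendix B shows that, unless P = NP, no computation polynomial in $M$ and $1/\varepsilon$ can give the same performance guarantee.

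## IV. Stability, Feasibility, and Performance

### A. Control on a Product Set

**Theorem 1.** Let Assumption 1 hold. For every $x(0)\in\mathcal D$, Algorithm 1 has the following properties.

i) All local problems are feasible at all times, the state stays in $\mathcal D$, and all constraints hold.

ii) $\|x(t)\|^2\le\gamma\mu^t\|x(0)\|^2$.

iii) The closed-loop cost satisfies $J\le(1+\varepsilon)V(x(0))$.

iv) $\ell_i(x_i(t),u_i(t))\le C\mu^{t/2}\|x(0)\|_\infty^2$ for every $i$, where $C$ depends only on $\gamma$, $\Delta$, and $\varepsilon$.

*Proof.* Let $x\in\mathcal D$, and let $y^*$ consist of the first $H$ steps of the trajectory in Lemma 1. Its restriction to $\mathcal B_a$ is feasible for $\mathcal Q_a(x)$. Proposition 1 gives $x^+\in\mathcal D$, and i) follows by induction.

By Lemma 4, no $\Psi_i$ depends on two radii of the same color. The simultaneous choices in Step 3 therefore do not increase the conditional expectation of $\Psi$. Hence the final radii satisfy $\Psi(\rho)\le\mathbb E\Psi$. Each node lies in at most $\chi$ balls $\mathcal B_a$, so (6), (7), and Lemma 1 give
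$$\begin{aligned}
\Psi(\rho)&\le\sum_{i,k}\mathbb E\,\omega_{ik}\ \ell_{ik}(y^*)+\eta\|x\|^2\\
&\le\Big(1+\gamma\mu^H+\frac{208\gamma^2\chi W}{r}\Big)J_0+\eta V(x)\le\Big(\frac{1+2\eta}{1-\theta}+\eta\Big)V(x).
\end{aligned}$$
Let $\theta\to0$. Proposition 1 and the bound $3\eta V(x)\le(\varepsilon/2)\ell(x,u)$ yield
$$V(x^+)\le V(x)-(1-\varepsilon/2)\,\ell(x,u). \tag{9}$$
Summing (9) proves iii), because $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. Since $\ell\ge V/\gamma$, inequality (9) also gives $V(x^+)\le\mu V(x)$, which proves ii).

Finally, (9) implies $\ell(x(t),u(t))\le2V(x(t))\le2\gamma\mu^t\|x(0)\|^2$. Apply this to the truncated initial state in (3), which lies in $\mathcal D$. We obtain
$$\ell_i(x_i(t),u_i(t))\le2\gamma\mu^t\,\big|\mathcal B(i,(\kappa+1)(t+1))\big|\,\|x(0)\|_\infty^2.$$
By (1) and (8), this proves iv). ∎

*Remark 2.* The proof uses only that $f_i$ depends on $u_i$ and on the states in $\mathcal B(i,1)$. Theorem 1 therefore holds for arbitrary nonlinear dynamics with this structure.

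### B. Control Without an Invariant Set

A strongly coupled network may have no invariant product set around the origin. Under Assumption 2, define $f^{\rm h}(x,u)=f(\lambda x,\lambda u)/\lambda$ for sufficiently small $\lambda>0$. This is an unconstrained, positively homogeneous network on the same graph. It agrees with (2) when $\|x\|_\infty,\|u\|_\infty\le b_0$.

**Theorem 2.** Let Assumption 2 hold. There is $b>0$, with $b/b_0$ depending only on $\gamma$, $\Delta$, and $\varepsilon$, such that the following holds. Design Algorithm 1 for $f^{\rm h}$ and apply it to (2) from $\|x(0)\|_\infty\le b$. Then all constraints hold, the bounds ii) and iv) of Theorem 1 hold, and
$$J\le(1+\varepsilon)^2\,V_\infty(x(0)).$$

*Proof.* Scale any state $x$ until it lies in the neighborhood in Assumption 2 and $\gamma\|x\|^2\le b_0^2$. A trajectory of cost at most $\gamma\|x\|^2$ then has all local states and inputs bounded by $b_0$, so it is a trajectory of $f^{\rm h}$. Scaling back shows that $f^{\rm h}$ satisfies Assumption 1 on the whole state space.

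Apply Theorem 1 to $f^{\rm h}$, and choose $b$ with $Cb^2\le b_0^2$. By iv), the closed loop stays where the two models agree and the constraints hold. Its cost is at most $(1+\varepsilon)V^{\rm h}(x(0))$, where $V^{\rm h}$ is the value function of $f^{\rm h}$. Appendix A shows that $V^{\rm h}\le(1+\varepsilon)V_\infty$ on the box, after a further reduction of $b$. ∎

### C. The Full Region of Attraction

Let $\mathcal R$ denote $\mathcal D$ under Assumption 1, or the box of Theorem 2 under Assumption 2. Let $\mathcal X_{\rm T}\subseteq\mathcal R$ be any convex product set. It need not be invariant.

Fix $x$ and a switching sequence $s$. Let $\mathcal C_i$ be the set of global input sequences $\mathbf u$ for which the affine dynamics selected by $s$ satisfy the region, coupled, and terminal constraints of subsystem $i$. This set is convex. It constrains only the $\mathbf u_j$ with $d(i,j)\le N$, and it is determined by data in $\mathcal B(i,N+1)$. Put
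$$\mathcal C_i^\delta=\{\mathbf u:\ \mathbf u+\mathbf e\in\mathcal C_i\ \text{ whenever }\|\mathbf e\|_\infty\le\delta\}.$$
Given $\bar u\ge\delta>0$, say that $s$ has *margin* $\delta$ if some $\mathbf u\in\bigcap_i\mathcal C_i^\delta$ satisfies the input constraints and $\|\mathbf u\|_\infty\le\bar u$.

The next result combines constraint tightening, as used for inexact distributed MPC in [16], with local averaging in the spirit of [17].

**Proposition 2.** If $\mathcal P_s(x)$ is feasible, an exactly feasible point can be found by convex programming in at most $2\,\mathrm{diam}$ rounds, where $\mathrm{diam}$ is the graph diameter. If $s$ has a known margin $\delta$, then $O(\chi N\bar u/\delta)$ rounds and convex programs of size independent of $M$ suffice.

*Proof.* For the first claim, one node collects $x$ and $s$, finds a feasible point, and distributes it.

For the second, choose centers as in Section III-B, now with $r=\lceil2\chi N\bar u/\delta\rceil$. Each center finds $\mathbf u^a\in\bigcap_{i\in\mathcal B_a}\mathcal C_i^\delta$ that satisfies the input constraints and $\|\mathbf u^a\|_\infty\le\bar u$, and that vanishes outside $\mathcal B(a,2r+N)$. Define
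$$\psi_a(i)=\max\{2r-d(i,a),0\},\qquad\phi_a(i)=\frac{\psi_a(i)}{\sum_{a'}\psi_{a'}(i)},\qquad\mathbf u_j=\sum_a\phi_a(j)\mathbf u_j^a.$$
This takes $4r+N+1$ rounds, and the input constraints hold by convexity.

We have $\sum_a\psi_a(i)\ge r$, and $\sum_a|\psi_a(i)-\psi_a(j)|\le\chi$ for adjacent $i,j$. Hence $\sum_a|\phi_a(i)-\phi_a(j)|\le2\chi d(i,j)/r$ for all $i,j$. Fix $i$. By convexity, $\mathbf v=\sum_a\phi_a(i)\mathbf u^a$ lies in $\mathcal C_i^\delta$. For $d(i,j)\le N$ we have $|\mathbf u_j-\mathbf v_j|\le2\chi N\bar u/r\le\delta$. Thus $\mathbf u\in\mathcal C_i$. ∎

We use a dual-mode scheme, as in [1], [18].

**Algorithm 2.** If $x(0)\in\mathcal R$, run Algorithm 1. Otherwise, apply the $N$ inputs obtained from Proposition 2, and run Algorithm 1 from time $N$ on.

The membership test is performed only once, whereas [1] performs network-wide tests at every step. It takes $\mathrm{diam}$ rounds, unless its result is supplied with the guess.

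**Theorem 3.** Let Assumption 1 or Assumption 2 hold, and let a weakly feasible guess be available if $x(0)\notin\mathcal R$. Then Algorithm 2 uses finitely many rounds per time step, satisfies all constraints, and is exponentially stabilizing with region of attraction containing $\mathcal X_0\cup\mathcal R$. The guarantees of Theorem 1 or Theorem 2, respectively, apply from time $0$ if $x(0)\in\mathcal R$, and from time $N$ otherwise.

*Proof.* Only $x(0)\in\mathcal X_0\setminus\mathcal R$ needs attention. The inputs from Proposition 2 satisfy the region constraints of $s$, so the prediction coincides with the trajectory of (2). Thus all constraints hold up to time $N$, and $x(N)\in\mathcal X_{\rm T}\subseteq\mathcal R$. Apply Theorem 1 or Theorem 2 at $x(N)$. ∎

Theorem 3 drops (S1) and (S2) and weakens (S3)–(S5). If (S4) and (S5) do hold and only stability is wanted, the linear terminal laws can replace Algorithm 1, with $\mathcal R=\mathcal X_{\rm T}$. Only convex programs are then solved.

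*Remark 3.* The dependence of Proposition 2 on the diameter and on $1/\delta$ is unavoidable. Consider a chain in which subsystem 1 obeys $(\alpha_1,\beta)^+=(\beta,u_1)$ and the others obey $\alpha_i^+=u_i$. Impose $|u_i|\le1$ and $|\alpha_i-\alpha_{i+1}|\le3\delta$. Let $N=2$, and let the terminal set bound every coordinate by $\delta$.

From $\alpha=0$, $\beta=\pm1$, take $u_i(0)=\pm\max\{1-(i-1)\delta,0\}$ for $i\ge2$, and all other inputs zero. These inputs have margin $\delta$. On the other hand, every admissible input has the sign of $\beta$ at the nodes $2\le i<1+1/(3\delta)$. Communicating that sign takes $\Omega(\min\{M,1/\delta\})$ rounds.

## V. Examples

### A. Scope of the Assumptions

Consider a chain of any length built from the subsystems in the weakly coupled example of [1], [3]. The local state matrix switches between
$$\begin{bmatrix}0.6324&0.2785\\0.0975&0.5469\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0.6555&0.7060\\0.1712&0.0318\end{bmatrix}.$$
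The input $|u_i|\le3$ acts on the first coordinate, $A_{ij}=0.002I$, and $\mathcal X_i=[-20,20]^2$.

Take $\mathcal D_i=[-20,20]\times[-13,13]$. For $x\in\lambda\mathcal D$ with $\lambda\le1$, the two coordinates of the uncontrolled successor are bounded by $22.37\lambda$ and $9.12\lambda$. Canceling as much of the first coordinate as the input bound permits gives $x^+\in0.97\lambda\mathcal D$. This law uses only neighboring states, so
$$\ell_i(x_i(t),u_i(t))\le C'\,0.97^{2t}\sum_{j\in\mathcal B(i,t+1)}|x_j(0)|^2$$
for a constant $C'$. Summing over $i$ and $t$ verifies Assumption 1 with $\gamma$ independent of $M$. Theorem 1 thus needs no initial guess on local sets with about fifteen times the area of the terminal sets in [1].

Next, consider the unconstrained scalar chain
$$x_i^+=|x_i|+u_i+2\sum_{j\in\mathcal N_i}x_j,\qquad\ell_i=x_i^2+u_i^2,\qquad M\ge2.$$
Deadbeat control has $\|u\|\le5\|x\|$, so Assumption 1 holds globally with $\gamma=26$. Condition (S5) fails on every neighborhood of the origin. Indeed, if only the node with the smallest $\Phi_i$ is nonzero, then any decentralized linear law multiplies $\sum_i\Phi_ix_i^2$ by at least four.

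### B. A Network That Requires Many Rounds

**Theorem 4.** Let $\nu\ge3$ be an integer, and let $\varepsilon\in(0,1]$. There is a PWA chain that satisfies Assumption 1 with $\gamma=6^{2\nu+1}$ and $V=V_\infty$, and has the following property. Every $\kappa$-round controller that satisfies the constraints and achieves $J\le(1+\varepsilon)V$ on $\mathcal D$ has
$$\kappa+1\ \ge\ \frac{6^{\nu(\nu-2)}}{74\,\varepsilon}=\frac{\gamma^{\Omega(\log\gamma)}}{\varepsilon}.$$

*Proof.* *1) The network.* Put $\tau=6^\nu$ and $n=\lfloor\tau^{\nu-1}/(37\varepsilon)\rfloor\ge1$. Index the chain by $-n,\dots,n$.

Each node carries a *label* $g_i\in\mathbb R^{2\tau}$. A label is either zero or a multiple $\lambda e_{c,\sigma}$ of a basis vector, with $\lambda>0$, clock $c\in\{1,\dots,\tau\}$, and sign $\sigma\in\{+,-\}$. An edge is a *wall* if its two labels are nonzero and have different pairs $(c,\sigma)$. The legal moves are:

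- A zero label stays zero.
- A nonzero label may *restart*, becoming $\sqrt\tau\,\lambda e_{1,\sigma'}$. The new sign is free, except that node 0 must keep its sign.
- A nonzero label not incident to a wall may instead *advance*, becoming $\lambda e_{c+1,\sigma}$ if $c<\tau$, and zero if $c=\tau$.

The state $x_i$ consists of $g_i$ and one stored label for each node of $\mathcal B(i,1)$. Let $\mathcal D_i$ be the set of states in which $g_i$ is a legal move from the stored labels. It is a finite union of polyhedra and contains zero. Let $\mathcal X_i$ be the nonnegative orthant, leave the inputs unconstrained, and define
$$x_i^+=\begin{cases}\big(u_i,(g_j)_{j\in\mathcal B(i,1)}\big),&x_i\in\mathcal D_i,\\ -x_i,&x_i\in\mathcal X_i\setminus\mathcal D_i.\end{cases} \tag{10}$$
This has the form (2). Leaving $\mathcal D$ violates the constraints one step later. Hence the admissible trajectories are exactly the sequences of legal moves, and $V=V_\infty$.

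With $\ell_i=|x_i|^2+|u_i|^2$, counting the occurrences of each label gives
$$J=\|x(0)\|^2+\sum_i(1+|\mathcal N_i|)|g_i(0)|^2+\sum_{t\ge1}\sum_i(3+|\mathcal N_i|)|g_i(t)|^2. \tag{11}$$
A centralized controller can restart all nonzero labels with a common sign, namely that of node 0 if its label is nonzero, and then advance them to zero. This costs at most $(4+5\tau^2)\|x(0)\|^2$. Thus Assumption 1 holds with $\gamma=6\tau^2$.

*2) Two initial states.* Give odd nodes the label $e_{2,+}$, even nodes other than 0 the label $e_{1,+}$, and node 0 the label $e_{1,\pm}$. Each node stores zero for its neighbors. For itself it stores $e_{1,+}$ if it is odd, and $g_i/\sqrt\tau$ if it is even. The resulting states $x^\pm\in\mathcal D$ differ only at node 0, and $\|x^\pm\|^2\le6n$. Therefore
$$\varepsilon V(x^\pm)\le36\varepsilon n\tau^2<\tau^{\nu+1}.$$

Initially every edge is a wall, so all nodes restart at step 0. For $1\le t\le\tau$, all labels are then nonzero and satisfy $|g_i(t)|^2\ge\tau$. By (11), the centralized strategy above is optimal. If some node restarts $\nu$ times during steps $1,\dots,\tau-1$, then
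$$J\ge V(x^\pm)+4(\tau^{\nu+1}-\tau)>(1+\varepsilon)V(x^\pm).$$
So no node does this under the given controller.

*3) A wall in a quiet period.* Suppose that $(\kappa+1)\tau<n$. By (3), the end nodes have the same labels up to time $\tau$ under both initial states. Among steps $1,\dots,\tau-1$, at most $2\nu-2$ contain a restart of an end node. Since $\tau\ge(2\nu-1)(3^{\nu-1}+1)$, there are $3^{\nu-1}$ consecutive steps without such a restart. Call them the *quiet period*.

Under one of the two initial states, nodes 0 and $n$ have different signs when the quiet period begins. Fix that initial state. The chain then contains a wall at that time.

*4) A wall forces many restarts.* Let $e$ be a wall at time $t$, and let the steps $[t,t')$ lie in the quiet period. Both endpoints of $e$ restart at step $t$. Let $I(e,t,t')$ be the maximal interval of nodes that contains these endpoints and whose members all restart during $[t,t')$. It contains no end node. Its two bounding edges are walls at time $t'$, because the inner clock is at most $t'-t$ and the outer clock exceeds $t'-t$.

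We claim that some node of $I(e,t,t+3^{j-1})$ restarts at least $j$ times during those steps. This is clear for $j=1$. Assume it for $j$, and put $k=3^{j-1}$. Define
$$I_1=I(e,t,t+k),\qquad I_2=I(e',t+k,t+2k),\qquad I_3=I(e'',t+2k,t+3k),$$
where $e'$ is the left bounding edge of $I_1$, and $e''$ is the right bounding edge of $I_2$. Write $I_l=[\alpha_l,\beta_l]$. Then $\alpha_2<\alpha_1\le\beta_2$ and $\alpha_3\le\beta_2<\beta_3$, so all three intervals lie in $I(e,t,t+3k)$.

One of these intervals is covered by the other two:

- If $\beta_3\ge\beta_1$, then $I_1\subseteq I_2\cup I_3$.
- If $\alpha_3\le\alpha_2$, then $I_2\subseteq I_3$.
- Otherwise, $I_3\subseteq[\alpha_2,\beta_1]\subseteq I_1\cup I_2$.

The covered interval contains a node that restarts $j$ times in its own time window, and at least once in another. This proves the claim.

The case $j=\nu$ contradicts part 2. Hence $(\kappa+1)\tau\ge n\ge\tau^{\nu-1}/(74\varepsilon)$. ∎

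Together, (8) and Theorem 4 show that the worst-case number of rounds is $\gamma^{\Theta(\log\gamma)}/\varepsilon$ for large $\gamma$ and bounded $\Delta$. Thus the logarithmic dependence on $1/\varepsilon$ known for linear systems [8] does not extend to PWA systems.

## VI. Conclusions

Centralized stabilizability, on a product set or near the origin, suffices for stabilizing and near-optimal distributed MPC of PWA networks. For bounded doubling constant, $\gamma^{\Theta(\log\gamma)}/\varepsilon$ rounds per time step are necessary and sufficient in the worst case. With a weakly feasible initial guess, the region of attraction of [1] is retained using finitely many rounds.

The results concern the nominal model, and the performance bound does not cover the first $N$ steps when the state starts outside $\mathcal R$. The constants are worst-case values and are far too large to serve as tuning rules. Smaller constants for structured networks, and robustness to disturbances, remain open.

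## Appendix A: Comparison of the Value Functions in Theorem 2

Let $\|x\|_\infty\le b$, and take any admissible trajectory of (2) from $x$ with cost $J<\infty$. We show that $V^{\rm h}(x)\le(1+\varepsilon)J$.

Put $q_0=\lceil3\gamma/\varepsilon\rceil$. Some $H\in\{T+1,2T+1,\dots,q_0T+1\}$ satisfies $\gamma\|x(H)\|^2\le\varepsilon J/3$. Apply Section III-B to $f^{\rm h}$ with this $H$ and with
$$r=\lceil312\gamma\chi W(q_0T+1)/\varepsilon\rceil.$$
These parameters are used only in this proof.

Call a center $a$ *bad* if $\ell_i(x_i(k),u_i(k))>b_0^2$ for some $i\in\mathcal B_a$ and $k\le H$. There are at most $\chi J/b_0^2$ bad centers.

For every other center, the given trajectory restricts to a local plan of $f^{\rm h}$. By (6) and (7), the values $G_a$ of these plans sum to at most $(1+2\varepsilon/3)J$.

For a bad center, use instead the trajectory of $f^{\rm h}$ from $x|_{\mathcal B_a}$ provided by Assumption 1. Since $\omega_{ik}\le28\gamma$, its value is at most $28\gamma^2|\mathcal B_a|b^2$. Choose $b$ so that
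$$28\gamma^2\chi\,\Delta^2(2r)^{\log_2\Delta}\,b^2\le\varepsilon b_0^2/3.$$
By (1), the bad centers then contribute at most $\varepsilon J/3$. Averaging Proposition 1 over the radii gives $V^{\rm h}(x)\le\mathbb E\Psi\le(1+\varepsilon)J$. Taking the infimum over admissible trajectories completes the proof. ∎

## Appendix B: Computational Hardness

**Proposition 3.** Unless P = NP, no algorithm with running time polynomial in $M$ and $1/\varepsilon$ per step achieves i) and iii) of Theorem 1 for all square-grid PWA networks that satisfy Assumption 1 with $\gamma=27$.

*Proof.* Use the encoding (10) on a square grid, with labels in $\mathbb R^4$ and the following moves:

- The label $e_4$ becomes $e_1$.
- The label $e_1$ becomes either $e_2$ or $e_2+e_3$.
- The label $e_2$ becomes zero if some neighbor has label $e_2+e_3$, and becomes $e_3$ otherwise.
- The labels $0$, $e_3$, and $e_2+e_3$ become zero.

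By (11), every admissible trajectory costs at most $27\|x(0)\|^2$.

Let $U$ be a set of interior nodes. Give these nodes the label $e_1$, with stored own label $e_4$, and set all other entries to zero. The first input selects the set $U'\subseteq U$ of nodes that move to $e_2+e_3$. The resulting cost is a constant plus
$$7\big(|U'|+\#\{i\in U\setminus U':\ \mathcal N_i\cap U'=\emptyset\}\big).$$
The minimum of the expression in parentheses is the domination number of the subgraph induced by $U$.

For $\varepsilon=1/(8|U|)$ we have $\varepsilon V\le54/8<7$, so a $(1+\varepsilon)$-optimal input attains this minimum. Computing the domination number of an induced subgraph of the square grid is NP-hard [19]. ∎

## References

[1] S. Mallick, A. Dabiri, and B. De Schutter, "Distributed model predictive control for piecewise affine systems based on switching ADMM," arXiv:2404.16712, 2024.

[2] A. Bemporad and M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica*, vol. 35, 1999.

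[3] A. Ma et al., "Distributed MPC based on robustly controllable sets for PWA systems," *Automatica*, 2023.

[4] D. Frick, A. Georghiou, J. L. Jerez, A. Domahidi, and M. Morari, "Low-complexity method for hybrid MPC with local guarantees," arXiv:1609.02819, 2016.

[5] H. Li, J. Xu, and J. Liu, "Distributed model predictive control for energy and comfort optimization in large buildings using piecewise affine approximation," arXiv:2602.05376, 2026.

[6] G. Stomberg, A. Engelmann, M. Diehl, and T. Faulwasser, "Decentralized real-time iterations for distributed NMPC," arXiv:2401.14898, 2024.

[7] N. Noroozi and M. Sharifi, "Distributed model predictive control via finite-step control Lyapunov functions," arXiv:2608.22382, 2026.

[8] S. Shin, Y. Lin, G. Qu, A. Wierman, and M. Anitescu, "Near-optimal distributed linear-quadratic regulator for networked systems," *SIAM J. Control Optim.*, vol. 61, 2023.

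[9] E. Xu, S. Kar, and G. Qu, "Distributed truncated predictive control for networked systems under uncertainty: Stability and near-optimality guarantee," arXiv:2310.06194, 2023.

[10] C. Zhou and J. Matias, "Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis," arXiv:2610.11699, 2026.

[11] L. Grüne and M. Sperl, "Decaying sensitivity of the zero solution for a class of nonlinear optimal control problems," arXiv:2602.05020, 2026.

[12] L. Grüne and A. Rantzer, "On the infinite horizon performance of receding horizon controllers," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[13] K. Jung and D. Shah, "Local approximate inference algorithms," arXiv:cs/0610111, 2006.

[14] M. Ghaffari, D. G. Harris, and F. Kuhn, "On derandomizing local distributed algorithms," in *Proc. FOCS*, 2018.

[15] Y.-J. Chang, V. Dani, and T. P. Hayes, "Low-distortion clustering in bounded growth graphs," arXiv:2405.05132, 2024.

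[16] J. Köhler, M. A. Müller, and F. Allgöwer, "Distributed model predictive control—Recursive feasibility under inexact dual optimization," *Automatica*, vol. 102, 2019.

[17] P. Floréen, P. Kaski, T. Musto, and J. Suomela, "Approximating max-min linear programs with local algorithms," in *Proc. IPDPS*, 2008.

[18] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings, "Suboptimal model predictive control (feasibility implies stability)," *IEEE Trans. Autom. Control*, vol. 44, 1999.

[19] B. N. Clark, C. J. Colbourn, and D. S. Johnson, "Unit disk graphs," *Discrete Math.*, vol. 86, 1990.
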